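# The Price of the Gaussian Approximation in Linear-Convex Control with Matched Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based methods such as the dual ensemble Kalman filter (EnKF) handle non-quadratic control problems through a Gaussian approximation, and so return affine feedback. This paper determines how much can be lost in this way for linear systems with convex state costs, a quadratic control cost, and noise matched to the control as in path integral control. Suppose the Hessians of the state costs vary by at most a factor $\kappa$, and let $j$ be a positive integer with $j^j\ge\kappa$. Then the best affine cost at noise variance $\lambda/(8j)$ is no larger than the optimal nonlinear cost at variance $\lambda$. The smallest such factor $8j$ has order $\log\kappa/\log\log\kappa$, and this order is optimal. It does not depend on the dimension, the horizon or the system matrices. When the state costs are squared norms on $\mathbb R^d$, the worst ratio of affine to optimal cost at equal noise has order $\log d/\log\log d$. Without matching, the noise may have to be reduced by a power of $\kappa$. Finally, an iterated dual EnKF that uses gradients and Hessians of the costs approaches the best affine cost, in expectation, to within a factor $1+4\kappa^3/N$ with $N\ge4\kappa^3$ forward particles.

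## 1. Introduction

Optimal control of a linear system with quadratic cost (the LQ problem) is tractable because the optimal feedback is linear. Many design objectives are convex but not quadratic, such as the largest of many tracking errors or a penalty for leaving a safe set. The optimal feedback is then nonlinear, and it is described by a Hamilton–Jacobi–Bellman equation in the dimension of the state.

Joshi, Taghvaei, Mehta and Meyn [1] proposed to represent the value function $v_t$ by particles with density proportional to $e^{-v_t}$. In the LQ case this density is Gaussian, and their dual EnKF is exact in the mean-field limit. Beyond that case they obtain an implementable algorithm by treating the density as if it were Gaussian [1, Sec. 3.1]. For a constant input matrix, the result is an affine feedback law. No bound on its suboptimality is given.

The problem considered here is
$$
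\min_U\; J(U)=\mathsf E\Big[\int_0^T \big(q(X_t)+\tfrac12|U_t|^2\big)\,dt+g(X_T)\Big], \tag{1a}
$$
$$
dX_t=(AX_t+BU_t)\,dt+\sigma\,dW_t,\qquad X_0=x_0\in\mathbb R^d . \tag{1b}
$$
The control $U_t\in\mathbb R^m$ is square integrable and adapted to the Wiener process $W$. A positive definite control weight can be absorbed into $B$.

The noise is *matched at level* $\lambda>0$ if $\sigma=\sqrt\lambda\,B$. This is the standing assumption of path integral control [4], and at $\lambda=1$ it is the exploration noise of [1]. Unless stated otherwise, the noise is matched.

Write $J(U;\lambda)$ for the cost and $J^*(\lambda)$ for its infimum. Write $J^{\rm aff}(\lambda)$ for the infimum over affine feedback laws $U_t=K_tX_t+k_t$ with bounded deterministic coefficients.

**Assumption 1.** The costs $q,g$ are convex and nonnegative. For some $\kappa\ge1$, one of the following holds.

- **(a)** They are $C^2$, and there are matrices $\underline Q,\underline G\succeq0$ with $\underline Q\preceq\nabla^2q\preceq\kappa\underline Q$ and $\underline G\preceq\nabla^2g\preceq\kappa\underline G$.
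- **(b)** There are nonnegative polynomials $r_q,r_g$ of degree at most two with $r_q\le q\le\kappa r_q$ and $r_g\le g\le\kappa r_g$.

By John's theorem, every squared seminorm on $\mathbb R^d$ satisfies (b) with $\kappa=d$. Stiff penalties correspond to large $\kappa$.

*The question is how much better the optimal nonlinear controller can be than the best affine one, uniformly over systems, horizons and dimensions.*

### 1.1 Contributions of this paper

**1.** Under Assumption 1(a) with matched noise,
$$
J^{\rm aff}\big(\lambda/(8j)\big)\le J^*(\lambda)\qquad\text{whenever } j^j\ge\kappa
$$
(Theorem 1). For $\kappa=10^{10}$, nonlinear feedback is therefore worth at most a factor 80 in noise variance. Versions are given for Assumption 1(b), for noise comparable to matched noise, and for the infinite horizon. For squared seminorms, the cost ratio at equal noise is $O(\log d/\log\log d)$.

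**2.** Under the same assumption, an iterated dual EnKF with finitely many particles converges linearly to a neighborhood of the best affine cost (Theorem 2). The rate and the required number of forward particles do not depend on $d$, $T$, $A$ or $B$.

**3.** Examples show that both logarithmic orders are optimal. They also show that a power of $\kappa$ is unavoidable if matching is dropped, or if general convex costs are compared at equal noise.

### 1.2 Literature review

Three areas of earlier work are relevant.

**(i) Dual EnKF.** The algorithm of [1] was extended to stochastic systems in [2]. The error bounds in [1, 3] concern the LQ problem. In filtering, accuracy of the EnKF has been proved for nearly linear models [7]. The costs considered here need not be nearly quadratic.

**(ii) Affine policies.** Designing linear controllers under a Gaussian closure goes back to statistical linearization [8]. For convex costs, the best affine controller solves a convex program [9]. Its suboptimality can be estimated instance by instance from a dual program [10]. In two-stage robust optimization, the worst-case ratio grows roughly as the square root of the number of constraints [11].

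**(iii) Gaussian comparison inequalities.** Pisier's bound on the Gaussian projection [12] gives a ratio $O(\log^2d)$ for squared norms, as explained in Sec. 2.4. Hargé [13] showed that a centered strongly log-concave vector is dominated by the Gaussian in convex order. Comparisons of norms up to logarithmic factors were obtained by stochastic localization in [14, 15]. The proof below needs a reverse of Hargé's inequality that is free of the dimension, because it is applied on path space.

### 1.3 Paper outline

The main theorem is in Sec. 2, the algorithm in Sec. 3 and the examples in Sec. 4. The proofs of the results in Secs. 2 and 3 are in the Appendix.

**Notation.** $\mathcal N(\bar u,\Gamma)$ is a Gaussian law, and $\mathsf D(\cdot\|\cdot)$ is relative entropy. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm. The symbol $\xi$ denotes a standard Gaussian vector, or white noise on a Hilbert space. For $\Gamma\succ0$,
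$$
\mathcal K(\Gamma)=\tfrac12\operatorname{Tr}(\Gamma-I-\log\Gamma)\ge0 .
$$

## 2. Affine versus nonlinear feedback

### 2.1 Main contribution: a logarithmic factor in the noise

**Theorem 1.** *Consider (1) with matched noise and arbitrary $A,B,T,x_0$. Let $j$ be a positive integer.*

*(a) Under Assumption 1(a), if $j^j\ge\kappa$, then*
$$
J^{\rm aff}\big(\lambda/(8j)\big)\le J^*(\lambda).
$$

*(b) Under Assumption 1(b), if $\varepsilon\in(0,1]$ and $j^j\ge5\kappa^2/\varepsilon^2$, then*
$$
J^{\rm aff}\big(\lambda/(8j)\big)\le(1+\varepsilon)^2J^*(\lambda).
$$

**Corollary 1 (equal noise).** *Let the noise be matched, and let $q,g$ be squared seminorms on $\mathbb R^d$. If $j^j\ge5d^2$, then $J^{\rm aff}(\lambda)\le128\,j\,J^*(\lambda)$.*

**Corollary 2 (comparable noise).** *Let Assumption 1(a) hold with $j^j\ge\kappa$, and suppose $\lambda BB^\top\preceq\sigma\sigma^\top\preceq\Lambda\lambda BB^\top$. Then the best affine cost at noise covariance $\sigma\sigma^\top/(8j\Lambda)$ is at most the optimal cost at noise covariance $\sigma\sigma^\top$.*

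**Corollary 3 (infinite horizon).** *Let $(A,B)$ be controllable, and let $q$ satisfy Assumption 1(a) with $j^j\ge\kappa$. Suppose some control at matched level $\lambda$ has $\mathsf E|X_T|^2=o(T)$ and long-run average cost at most $\gamma<\infty$. Then for every $\delta>0$ there is a constant law $U=KX+k$, with $A+BK$ Hurwitz, whose average cost at level $\lambda/(8j)$ is at most $\gamma+\delta$.*

### 2.2 Construction of the Gaussian approximation

The construction has three steps.

**Step 1. Log transformation.** Let $\mathcal H=L^2([0,T];\mathbb R^m)$. For $u\in\mathcal H$, let $x^u$ solve $\dot x=Ax+Bu$ from $x_0$, and set
$$
f(u)=\int_0^Tq(x^u_t)\,dt+g(x^u_T).
$$
The linear part of $u\mapsto(x^u,x^u_T)$ is a Hilbert–Schmidt map into $L^2([0,T];\mathbb R^d)\times\mathbb R^d$. Hence $f$ remains defined when $u$ contains white noise. Under Assumption 1(a), so do its first two derivatives, and
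$$
M\preceq\nabla^2f\preceq\kappa M \tag{2}
$$
for a fixed trace-class operator $M\succeq0$.

The Boué–Dupuis formula [5] holds for nonnegative functionals with finite moments of all orders [6]. It gives
$$
J^*(\lambda)=-\lambda\log\mathsf E\exp\big(-f(\sqrt\lambda\,\xi)/\lambda\big). \tag{3}
$$

Under affine feedback, the total input $U+\sqrt\lambda\,\dot W$ has a Gaussian law $\mathcal N(\bar u,\lambda\Gamma)$. By Girsanov's theorem, this law is equivalent to $\mathcal N(0,\lambda I)$, and the control cost is $\lambda$ times its relative entropy. By the Feldman–Hájek theorem, $\bar u\in\mathcal H$, $\Gamma$ is invertible, and $\Gamma-I$ is Hilbert–Schmidt. The cost of the feedback is therefore
$$
\mathcal G_\lambda(\bar u,\Gamma)=\mathsf Ef\big(\bar u+\sqrt\lambda\,\Gamma^{1/2}\xi\big)+\tfrac12|\bar u|^2+\lambda\mathcal K(\Gamma). \tag{4}
$$
Appendix C shows that, under Assumption 1(a),
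$$
J^{\rm aff}(\lambda)=\inf\{\mathcal G_\lambda(\bar u,\Gamma):\ \bar u\in\mathcal H,\ \Gamma\succ0,\ \Gamma-I\text{ trace class}\}. \tag{5}
$$
Causality no longer appears in (3) or (5). The remaining two steps take place in $\mathbb R^n$, with constants independent of $n$.

**Step 2. Choice of a reference Gaussian.** The optimal law can be much narrower than the noise in some directions. The next result replaces it by a law whose covariance is close to that of a reference Gaussian in every direction.

**Proposition 1.** *Let $f:\mathbb R^n\to[0,\infty)$ be convex and let $\beta\in(0,1)$. There exist $\bar u\in\mathbb R^n$, $\Gamma\succ0$ and a convex function $\Phi$ with Lipschitz gradient such that*
$$
\mathsf E\nabla\Phi(\xi)=0,\qquad0\preceq\nabla^2\Phi\preceq I\ \text{ a.e.},\qquad\mathsf E\nabla^2\Phi(\xi)\succeq(1-\beta)I, \tag{6}
$$
$$
\mathsf Ef\big(\bar u+\Gamma^{1/2}\nabla\Phi(\xi)\big)+\tfrac12|\bar u|^2+\beta\mathcal K(\Gamma)\le-\log\mathsf Ee^{-f(\xi)}. \tag{7}
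$$

**Step 3. Replacement by a Gaussian.** The nonlinear map $\nabla\Phi$ is now replaced by a multiple of the identity.

**Proposition 2.** *Let $F\in C^2(\mathbb R^n)$ satisfy $M\preceq\nabla^2F\preceq\kappa M$ for some $M\succeq0$. Let $j^j\ge\kappa$ and $\beta=1/(8j)$. If $\nabla\Phi$ is Lipschitz and satisfies (6), then*
$$
\mathsf EF(\sqrt\beta\,\xi)\le\mathsf EF(\nabla\Phi(\xi)).
$$

After this replacement, the left side of (7) becomes $\mathcal G_\beta(\bar u,\Gamma)$. This is Theorem 1(a) in finite dimensions at $\lambda=1$. Appendix D passes to the limit.

### 2.3 Remarks

**1. Origin of $j^j$.** The parameter $\beta$ is both the defect in (6) and the reduction in noise variance. A scalar Gaussian truncated at $\pm\sqrt{2\log(1/\beta)}$ has a defect of roughly $\beta$. A Gaussian of variance $\beta$ crosses that level with probability roughly $\beta^{1/\beta}$. This probability has to offset a stiffness $\kappa$. Proposition 2 shows that the same balance suffices in every dimension.

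**2. Lipschitz costs.** Let $q,g$ be convex, nonnegative and $\ell$-Lipschitz. Let $U$ be any control at level $\lambda$ with $\sup_t\mathsf E|X_t|^2\le m_2$. For $\varepsilon>0$,
$$
J^{\rm aff}\big(\lambda/(8j)\big)\le J(U;\lambda)+2\varepsilon(T+1)\qquad\text{if } j^j\ge1+\ell^2m_2/(4\varepsilon^2).
$$
To see this, replace $q$ by
$$
\inf_y\{q(y)+\ell^2|x-y|^2/(4\varepsilon)\}+\varepsilon+\varepsilon|x|^2/m_2,
$$
which lies between $q$ and $q+\varepsilon+\varepsilon|x|^2/m_2$. Do the same for $g$, mollify at a vanishing scale, and apply Theorem 1(a).

### 2.4 Comparison to literature

Two bounds follow from known results. First, under Assumption 1(b), the LQ controller for $(r_q,r_g)$ is within a factor $\kappa$ of optimal.

Second, Pisier [12] proved that projection onto the first Gaussian chaos has norm $O(\log d)$ on square integrable functions with values in any $d$-dimensional normed space. Projecting a control onto the chaoses of order zero and one preserves adaptedness and the dynamics. For squared norms, this produces a control that is affine in the past noise and has ratio $O(\log^2d)$.

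| Method | Noise | Cost ratio for squared norms on $\mathbb R^d$ |
|---|---|---|
| LQ surrogate | any | at most $d$ |
| Gaussian projection [12] | any | $O(\log^2d)$ |
| Corollary 1 and Sec. 4.1 | matched | $\Theta(\log d/\log\log d)$ in the worst case |

The projection argument uses symmetry and homogeneity of the cost. Theorem 1 needs neither.

Minimizing (4) is Gaussian variational inference on path space [20, 21]. Accuracy results such as [22] concern targets that are close to Gaussian. No such closeness is assumed here.

Two ideas in the proof are borrowed. The variational problem behind Proposition 1 is a penalized form of Bobkov's position of maximal Gaussian measure [16]. The author recalls its use for sharp mean-width estimates in a 2026 preprint of Paouris and Pathak; no result from that preprint is used. The entropy argument behind Proposition 2 is modeled on Nayak's bound for quantum random access codes [18], with the Hessian of the cost in the role of the quantum state.

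## 3. Dual EnKF for convex costs

### 3.1 Algorithm

Let Assumption 1(a) hold. The algorithm maintains quadratic models of the two costs,
$$
\hat q_t(x)=\tfrac12x^\top Q_tx+c_t^\top x,\qquad\hat g(x)=\tfrac12x^\top Gx+e^\top x .
$$
Additive constants are ignored. Initially $Q_t=\underline Q$, $G=\underline G$ and $c_t=e=0$. Each sweep has three steps.

**Step 1. Backward ensemble.** Compute the optimal feedback $\varphi$ for the model costs. If $\underline G\succ0$, this can be done with $d+1$ particles. Start them at time $T$ with empirical mean $n_T=-G^{-1}e$ and empirical covariance $S_T=G^{-1}$. Then solve, backward in time,
$$
\dot Y^i_t=\underbrace{AY^i_t+Bv^i_t}_{\text{copy of the model}}+S_t\big(\tfrac12Q_t(Y^i_t+n_t)+c_t\big),\qquad v^i_t=-\tfrac12B^\top S_t^{-1}(Y^i_t-n_t).
$$
Differentiating the empirical moments gives
$$
\dot S=AS+SA^\top-BB^\top+SQS,\qquad\dot n=An+S(Qn+c).
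$$
These are the equations for the model value function $\frac12(x-n_t)^\top S_t^{-1}(x-n_t)+\text{const}$. Hence
$$
\varphi_t(x)=-B^\top S_t^{-1}(x-n_t)
$$
is exactly optimal for the model. If $\underline G$ is singular, $\varphi$ is computed from the usual Riccati equation.

**Step 2. Forward ensemble.** Simulate $N$ independent copies $X^i$ of (1b) under $\varphi$, and one noise-free copy $\bar x$.

**Step 3. Model update.** With $h=1/(16\kappa)$, set
$$
\hat q_t(x)\leftarrow(1-h)\hat q_t(x)+\frac hN\sum_{i=1}^N\Big[\nabla q(X^i_t)^\top(x-\bar x_t)+\tfrac12(x-\bar x_t)^\top\nabla^2q(X^i_t)(x-\bar x_t)\Big]. \tag{8}
$$
Update $\hat g$ in the same way, using $g$ at time $T$.

### 3.2 Convergence and error analysis

**Theorem 2.** *Let Assumption 1(a) hold, let the noise be matched at level $\lambda$, and let $N\ge4\kappa^3$. The feedback $\varphi^k$ obtained after $k$ updates satisfies*
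$$
\mathsf E\,J(\varphi^k;\lambda)\le\Big(1+\frac{4\kappa^3}N\Big)J^{\rm aff}(\lambda)+e^{-k/(64\kappa^2)}J(\varphi^0;\lambda).
$$
*The expectation is over the simulations. If $j^j\ge\kappa$, then $J^{\rm aff}(\lambda)$ may be replaced by $J^*(8j\lambda)$.*

The theorem concerns the continuous-time algorithm. Time discretization is not analyzed.

### 3.3 Comparison to literature

The backward step is the dual EnKF of [1], with its noise replaced by a deterministic transport term as in [25]. The update (8) is the natural-gradient update of variational inference [23]. Its analysis follows the displacement convexity method of [24].

The nonlinear algorithm in [1, Sec. 3.1] makes one pass and evaluates the cost at the backward particles. Here the cost is evaluated at forward closed-loop particles, and the passes are repeated. Theorem 2 makes no claim about the one-pass algorithm.

## 4. Examples

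In all three examples, $T=1$, $x_0=0$ and $q=0$. The letter $c$ denotes positive absolute constants.

### 4.1 Peak cost: the logarithmic order is optimal

Let $A=0$, $B=I$, $d\ge16$, and $g(x)=a\max_ix_i^2$ with $a=d/\log d$. Assumption 1(b) holds with $\kappa=d$.

Set $\varrho^2=2\log\log d$, so that $\mathsf P(|W^i_1|>\varrho)\le1/\log d$. Restricting (3) to the cube $[-\varrho,\varrho]^d$ gives
$$
J^*(1)\le a\varrho^2+2d/\log d=2a(1+\log\log d).
$$

Now consider an affine law with control cost at most $d/16$. Then $\sum_i\mathsf E(X^i_1-W^i_1)^2\le d/8$. At least $d/2$ coordinates $X^i_1$ are thus within $L^2$ distance $1/2$ of $W^i_1$, and so are their centered versions. These centered Gaussian variables have pairwise distances at least $\sqrt2-1$. By Sudakov's inequality, their expected maximum is at least $c\sqrt{\log d}$. Restoring the mean cannot decrease $\mathsf Eg$, since $g$ is even and convex. Hence $J^{\rm aff}(1)\ge cd$, and
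$$
\frac{J^{\rm aff}(1)}{J^*(1)}\ge\frac{c\log d}{\log\log d}.
$$
This shows that the order in Corollary 1 is optimal.

By homogeneity, $J^{\rm aff}(1/s)=J^{\rm aff}(1)/s$. For any fixed $C$, the inequality $J^{\rm aff}(1/s)\le CJ^*(1)$ therefore requires $s$ to be at least of order $\log\kappa/\log\log\kappa$. Lemma 2 in Appendix D, with $\varepsilon=1$, transfers this conclusion to Assumption 1(a) with $\kappa=5d^2$.

### 4.2 Unmatched noise: the gap is polynomial

Let the state be $(y,z)$, where $y\in\mathbb R^k$ and $z$ is a symmetric $k\times k$ matrix. Let $dy=dW$ and $dz=bU\,dt$, and set
$$
r=1+\frac{|y|^2+\|z\|^2}{k^2},\qquad g=r+\frac{\operatorname{Tr}z}k+\lambda_{\max}(yy^\top-z).
$$
The function $g-r$ is convex, and $0\le g-r\le|y|^2+2\|z\|\le k^2r$. Thus Assumption 1(b) holds with $\kappa=1+k^2$.

At $z_1=y_1y_1^\top$, the expected terminal cost is $3+3/k$. A controller can steer $z$ to $y_{1-\delta}y_{1-\delta}^\top$ during the last $\delta$ units of time. Taking $\delta$ small and then $b$ large makes the optimal cost at most 7.

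Now reduce the noise variance to $1/s$ and use affine feedback. Then $\mathsf E[z_1\mid y_1]=z_*+\mathcal L(y_1)$, with $z_*$ constant and $\mathcal L$ linear. Convexity in $z$ and the symmetry $y_1\mapsto-y_1$ give
$$
\mathsf E(g-r)\ge\frac{\operatorname{Tr}z_*}k+\mathsf E\lambda_{\max}(y_1y_1^\top-z_*)\ge\mathsf E|y_1|^2=\frac ks .
$$
The second inequality tests the matrix on $y_1/|y_1|$, which is uniform on the sphere. To come within a constant factor of the original optimal cost, $s$ must be at least of order $\sqrt\kappa$.

### 4.3 A stiff wall: general costs cannot be compared at equal noise

Let $d=1$, $A=0$, $B=1$ and $\eta=e^{-\varrho^2/2}$, with $\varrho$ large. Set
$$
g(x)=\eta(1+x^2)+\eta^{-2}(|x|-\varrho)_+^2 .
$$
Assumption 1(b) holds with $\kappa=1+\eta^{-3}$. Restricting (3) to $|W_1|\le\varrho$ and applying Jensen's inequality gives $J^*(1)\le4\eta$.

Under an affine law with control cost at most $1/200$, the standard deviation of $X_1$ is at least $0.9$. The terminal cost is then at least $\eta^{-2}\mathsf P(0.9|W_1|\ge\varrho+1)$, which exceeds 1 for large $\varrho$. Hence $J^{\rm aff}(1)/J^*(1)\ge c\kappa^{1/3}$. This is why Theorem 1 compares two noise levels.

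## 5. Conclusions

For linear systems with matched noise and convex costs satisfying Assumption 1(a), the advantage of nonlinear over affine feedback is at most a factor of order $\log\kappa/\log\log\kappa$ in noise variance. This order is attained. The best affine cost can be approached by alternating a dual EnKF with closed-loop simulations.

Nonlinear dynamics are not covered. Two other questions are left open: the best dependence on $\Lambda$ in Corollary 2, and the exact ratio for squared norms under arbitrary noise.

## Appendix A. Proof of Proposition 1

For a law $\mu$ with finite second moment and mean $\bar u_\mu$, and for $\Gamma\succ0$, define
$$
\mathcal O(\mu,\Gamma)=\int f\,d\mu+\tfrac12|\bar u_\mu|^2+\mathsf D\big(\mu\,\|\,\mathcal N(\bar u_\mu,\Gamma)\big)+\beta\mathcal K(\Gamma).
$$
When $\Gamma=I$, the two middle terms sum to $\mathsf D(\mu\|\mathcal N(0,I))$. Taking $\mu\propto e^{-f}\mathcal N(0,I)$ shows that
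$$
\inf\mathcal O\le-\log\mathsf Ee^{-f(\xi)}. \tag{9}
$$

*Existence of a minimizer.* All four terms are nonnegative. Along a minimizing sequence, the means are bounded and $\Gamma$ stays in a compact set of positive definite matrices. The entropy bound then bounds the second moments. A subsequence therefore converges weakly, together with its means and its matrices $\Gamma$. Lower semicontinuity gives a minimizer $(\mu,\Gamma)$. Let $\bar u$ and $\Sigma$ be the mean and covariance of $\mu$.

*Optimality in $\mu$.* The function $c\mapsto\log\int e^{-f(x)+c^\top(x-\bar u)}\,\mathcal N(\bar u,\Gamma)(dx)$ is finite and coercive. At its minimizer, the law
$$
\mu_c\propto e^{-f(x)+c^\top x}\,\mathcal N(\bar u,\Gamma)(dx)
$$
has mean $\bar u$. On laws with mean $\bar u$, the functional $\mathcal O(\cdot,\Gamma)$ equals $\mathsf D(\cdot\|\mu_c)$ plus a constant. Hence $\mu=\mu_c$.

*Optimality in $\Gamma$.* The terms that depend on $\Gamma$ are $\frac12\operatorname{Tr}(\Gamma^{-1}\Sigma)+\frac12\log\det\Gamma+\beta\mathcal K(\Gamma)$. Setting their derivative to zero gives
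$$
\Sigma=(1-\beta)\Gamma+\beta\Gamma^2\succeq(1-\beta)\Gamma .
$$

*The map $\nabla\Phi$.* Let $Z=\Gamma^{-1/2}(X-\bar u)$, where $X\sim\mu$. Then $Z$ is centered, $\operatorname{Cov}Z\succeq(1-\beta)I$, and $Z$ has a log-concave density with respect to $\mathcal N(0,I)$.

Caffarelli's contraction theorem [17] states that such a law is the image of $\mathcal N(0,I)$ under the gradient of a convex function $\Phi$, and that $\nabla\Phi$ is 1-Lipschitz. Thus $0\preceq\nabla^2\Phi\preceq I$ almost everywhere. The Gaussian Poincaré inequality gives
$$
(1-\beta)I\preceq\operatorname{Cov}\nabla\Phi(\xi)\preceq\mathsf E(\nabla^2\Phi(\xi))^2\preceq\mathsf E\nabla^2\Phi(\xi).
$$
This proves (6). Dropping the relative entropy term from (9) proves (7). ∎

## Appendix B. Proof of Proposition 2

For positive definite matrices, write $\mathsf D(P\|P')=\operatorname{Tr}P(\log P-\log P')$. Four standard facts are used [19]:

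- **(F1)** $\mathsf D$ is jointly convex.
- **(F2)** $\mathsf D(P\|P')\ge\operatorname{Tr}(P-P')$ (Klein).
- **(F3)** $\operatorname{Tr}e^{V+V'}\le\operatorname{Tr}(e^Ve^{V'})$ for symmetric $V,V'$ (Golden–Thompson).
- **(F4)** The logarithm is operator monotone.

Let $\xi_s=s\xi+\sqrt{1-s^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$.

**Lemma 1.** *Let $j^j\ge\kappa$ and $\beta=1/(8j)$. Let $H,\Delta$ be measurable functions on $\mathbb R^n$ with values in the symmetric matrices, such that*
$$
0\preceq M\preceq H\preceq\kappa M,\qquad0\preceq\Delta\preceq I,\qquad\mathsf E\Delta(\xi)\preceq\beta I .
$$
*Then, for $0\le s\le(2j)^{-1/2}$,*
$$
\mathsf E\operatorname{Tr}\big(H(\xi_s)\Delta(\xi)\big)\le\tfrac12\,\mathsf E\operatorname{Tr}H(\xi).
$$

*Proof.* The case $M=0$ is trivial. Otherwise, compress all matrices to the range of $M$. This preserves the hypotheses and both traces, and it makes $H$ positive definite. Rescale so that $\bar H=\mathsf EH(\xi)$ has trace one. Since $H\preceq\kappa\bar H$, fact (F4) gives
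$$
\mathsf E\,\mathsf D(H(\xi)\|\bar H)\le\log\kappa\le j\log j . \tag{10}
$$

Let $\zeta_1,\dots,\zeta_{2j+1}$ be independent standard Gaussian vectors, and set
$$
\zeta=s(\zeta_1+\dots+\zeta_{2j})+\sqrt{1-2js^2}\,\zeta_{2j+1},\qquad H_i=\mathsf E[H(\zeta)\mid\zeta_1,\dots,\zeta_i].
$$
Then $H_0=\bar H$ and $H_{2j+1}=H(\zeta)$. By the martingale property,
$$
\mathsf E\,\mathsf D(H_i\|H_{i-1})=\mathsf E\operatorname{Tr}H_i\log H_i-\mathsf E\operatorname{Tr}H_{i-1}\log H_{i-1}.
$$
These terms are nonnegative by (F2), and they sum to the left side of (10).

Put $\tilde H(\xi)=\mathsf E[H(\xi_s)\mid\xi]$. For $i\le2j$, the pair $(\zeta,\zeta_i)$ has the law of $(\xi_s,\xi)$. Therefore $\mathsf E[H_i\mid\zeta_i]=\tilde H(\zeta_i)$, while $\mathsf E[H_{i-1}\mid\zeta_i]=\bar H$. By (F1), each of the first $2j$ terms is at least $\mathsf E\,\mathsf D(\tilde H(\xi)\|\bar H)$. Hence
$$
\mathsf E\,\mathsf D(\tilde H(\xi)\|\bar H)\le\tfrac12\log j . \tag{11}
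$$

Let $a=\log(1/\beta)$ and $P'=\exp(\log\bar H+a\Delta)$. Since $0\preceq\Delta\preceq I$, we have $e^{a\Delta}\preceq I+(e^a-1)\Delta$. By (F3),
$$
\mathsf E\operatorname{Tr}P'\le1+(e^a-1)\beta\le2 .
$$
Apply (F2) to $(\tilde H,P')$, take expectations, and use (11):
$$
a\,\mathsf E\operatorname{Tr}(\tilde H\Delta)\le\tfrac12\log j+1\le\tfrac12\log(8j)=\tfrac a2 .
$$
The last inequality holds because $\log8>2$. ∎

*Proof of Proposition 2.* Let $\theta=\sqrt\beta$ and $\rho=(2j)^{-1/2}=2\theta$. Put
$$
H(y)=\nabla^2F(\theta y),\qquad\Delta=I-\nabla^2\Phi,\qquad\tau=\mathsf E\operatorname{Tr}H(\xi).
$$
For Lipschitz vector fields $v,w$, the Hermite expansion gives
$$
\frac d{ds}\mathsf E\langle v(\xi_s),w(\xi)\rangle=\mathsf E\operatorname{Tr}\big(\nabla v(\xi_s)^\top\nabla w(\xi)\big).
$$
Since $\mathsf E\nabla\Phi(\xi)=0$, this identity and Lemma 1 yield
$$
\mathsf E\langle\nabla F(\theta\xi_\rho),\nabla\Phi(\xi)\rangle=\theta\int_0^\rho\mathsf E\operatorname{Tr}\big(H(\xi_s)(I-\Delta(\xi))\big)\,ds\ge\tfrac12\theta\rho\tau=\theta^2\tau .
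$$
Gaussian integration by parts gives $\mathsf E\langle\nabla F(\theta\xi_\rho),\theta\xi_\rho\rangle=\theta^2\tau$. By convexity of $F$,
$$
\mathsf EF(\nabla\Phi(\xi))\ge\mathsf EF(\theta\xi_\rho)+\mathsf E\langle\nabla F(\theta\xi_\rho),\nabla\Phi(\xi)-\theta\xi_\rho\rangle\ge\mathsf EF(\theta\xi).\qquad∎
$$

## Appendix C. Proof of Theorem 2 and of (5)

Write $\mathcal G=\mathcal G_\lambda$, and let $\mathcal G_*$ be the infimum on the right side of (5). The functional (4) is continuous in $\Gamma$ for the Hilbert–Schmidt norm, and trace-class operators are dense in that norm. Hence $\mathcal G_*\le J^{\rm aff}(\lambda)$.

*The iterates.* Let $\hat f$ be defined as $f$ is, but from the model costs. Itô's formula for the model value function shows that the Girsanov density of the input law under $\varphi$ is proportional to $e^{-\hat f/\lambda}$. This law is therefore $\mathcal N(\bar u,\lambda\Gamma)$, where $\bar u$ minimizes $\frac12|u|^2+\hat f(u)$ and $\Gamma^{-1}=I+\nabla^2\hat f$. Also $\bar x=x^{\bar u}$.

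The update (8) takes convex combinations of Hessians. Hence every iterate satisfies
$$
I+M\preceq\Gamma^{-1}\preceq I+\kappa M . \tag{12}
$$

*An expansion.* Put $L=\Gamma^{1/2}$ and $u=\bar u+\sqrt\lambda L\xi$. Define
$$
a=L\big(\bar u+\mathsf E\nabla f(u)\big),\qquad\Omega=L\big(I+\mathsf E\nabla^2f(u)\big)L-I,\qquad w=|a|^2+\lambda\|\Omega\|^2 .
$$
Every pair in (5) can be written as $(\bar u+Ly,\ L(I+V)^2L)$, where $V$ is symmetric and trace class and $I+V\succ0$. Its input law is realized by $u+L(y+\sqrt\lambda V\xi)$. Let $\mathcal G'$ be its cost.

The change in $\mathcal K$ is $\operatorname{Tr}(\Gamma V)+\frac12\operatorname{Tr}(V\Gamma V)-\operatorname{Tr}\log(I+V)$. Taylor's formula for $f$ and Gaussian integration by parts then give
$$
\mathcal G'-\mathcal G=\langle a,y\rangle+\lambda\operatorname{Tr}(\Omega V)+\lambda\operatorname{Tr}\big(V-\log(I+V)\big)+\mathcal R . \tag{13}
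$$
The remainder $\mathcal R$ lies between the values of $\frac12\big(\langle y,Py\rangle+\lambda\operatorname{Tr}(VPV)\big)$ at $P=L(I+M)L$ and at $P=L(I+\kappa M)L$. By (12),
$$
\frac1{2\kappa}\big(|y|^2+\lambda\|V\|^2\big)\le\mathcal R\le\frac\kappa2\big(|y|^2+\lambda\|V\|^2\big).
$$
The third term of (13) is nonnegative. Minimizing the other terms over $(y,V)$ gives
$$
\mathcal G-\mathcal G_*\le\tfrac\kappa2\,w . \tag{14}
$$

*One update.* Define $\hat a,\hat\Omega,\hat w$ by replacing the expectations in $a,\Omega,w$ with averages over the forward ensemble. Conditional on the current iterate, $\hat a$ and $\hat\Omega$ are unbiased. The update (8) corresponds to
$$
y=-h(I+h\hat\Omega)^{-1}\hat a,\qquad I+V=(I+h\hat\Omega)^{-1/2}.
$$
The operator norm of $\hat\Omega$ is at most $\kappa$, and $h\kappa=1/16$. Consequently,
$$
|y|\le2h|\hat a|,\qquad|y+h\hat a|\le2h^2\kappa|\hat a|,
$$
$$
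\|V\|\le h\|\hat\Omega\|,\qquad\|V+\tfrac h2\hat\Omega\|\le h^2\kappa\|\hat\Omega\|,\qquad\operatorname{Tr}\big(V-\log(I+V)\big)\le\|V\|^2 .
$$
Substituting in (13),
$$
\mathcal G'-\mathcal G\le-h\langle a,\hat a\rangle-\tfrac h2\lambda\operatorname{Tr}(\Omega\hat\Omega)+h^2\kappa(w+3\hat w).
$$
Since $w\le\mathsf E\hat w$, it follows that
$$
\mathsf E\mathcal G'-\mathcal G\le-\tfrac h2w+\tfrac h4\mathsf E\hat w . \tag{15}
$$

*The sampling error.* The Gaussian Poincaré inequality bounds the variance of $L\nabla f(u)$ by $\lambda\mathsf E\|L\nabla^2f(u)L\|^2$. The same quantity bounds $\lambda$ times the variance of $L\nabla^2f(u)L$. By (2) and (12),
$$
\|L\nabla^2fL\|^2\le\kappa^2\operatorname{Tr}(LML).
$$
Since $f\ge0$, we also have $\lambda\operatorname{Tr}(LML)\le2(\mathsf Ef(u)-f(\bar u))\le2\mathcal G$. Therefore
$$
\mathsf E\hat w\le w+4\kappa^2\mathcal G/N .
$$

*Conclusion.* Put $\omega=1/(32\kappa^2)$ and $\nu=2\kappa^3/N\le\frac12$. Combining the last bound with (14) and (15) gives
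$$
\mathsf E\mathcal G'\le\big(1-\omega(1-\nu)\big)\mathcal G+\omega\mathcal G_* .
$$
Iterating,
$$
\mathsf EJ(\varphi^k;\lambda)\le(1+2\nu)\mathcal G_*+e^{-k\omega/2}J(\varphi^0;\lambda).
$$
Each realization of $\varphi^k$ is an affine feedback law. Letting $k,N\to\infty$ gives $J^{\rm aff}(\lambda)\le\mathcal G_*$. This proves (5) and the displayed bound in Theorem 2. The last sentence of that theorem follows from Theorem 1(a). ∎

## Appendix D. Proof of Theorem 1

*Part (a).* Let $\beta=1/(8j)$. Expand white noise in an orthonormal basis of $\mathcal H$ as $\xi=\sum_i\xi^ie_i$. For $z\in\mathbb R^n$, set
$$
f_n(z)=\frac1\lambda\,\mathsf Ef\Big(\sqrt\lambda\sum_{i\le n}z_ie_i+\sqrt{\beta\lambda}\sum_{i>n}\xi^ie_i\Big).
$$
This function is nonnegative and $C^2$. By (2), its Hessian lies between $M_n$ and $\kappa M_n$, where $M_n$ is the compression of $M$ to the first $n$ coordinates.

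Apply Proposition 1 to $f_n$, obtaining $(\bar z,\Gamma_n,\Phi)$. Then apply Proposition 2 to $F(y)=f_n(\bar z+\Gamma_n^{1/2}y)$. Together with (5), this gives
$$
J^{\rm aff}(\beta\lambda)\le\mathcal G_{\beta\lambda}\Big(\sqrt\lambda\sum_{i\le n}\bar z_ie_i,\ \Gamma_n\oplus I\Big)\le-\lambda\log\mathsf Ee^{-f_n(\xi^1,\dots,\xi^n)}.
$$
The input-to-state map is Hilbert–Schmidt, and $q,g$ have Lipschitz gradients. Hence $\lambda f_n(\xi^1,\dots,\xi^n)\to f(\sqrt\lambda\,\xi)$ in $L^1$. Since $f_n\ge0$, the right side converges to $J^*(\lambda)$ by (3).

*Part (b).* This uses a smoothing lemma.

**Lemma 2.** *Let $q$ be convex with $r\le q\le\kappa r$, where $r$ is a nonnegative polynomial of degree at most two. For $\varepsilon\in(0,1]$ and $\eta>0$, there is a function $\tilde q$ satisfying Assumption 1(a) with constant $5\kappa^2/\varepsilon^2$, such that*
$$
q/(1+\varepsilon)\le\tilde q\le(1+\varepsilon)q+\eta .
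$$

*Proof.* Let $r_2$ be the homogeneous quadratic part of $r$. Since $r\ge0$, we have $r(y+z)\le2r(y)+2r_2(z)$. Put $s=\varepsilon/(2\kappa)$ and $\mu=4\kappa^2/\varepsilon$. By convexity,
$$
q(x)\le(1-s)q(y)+s\,q\big(y+(x-y)/s\big)\le(1+\varepsilon)q(y)+\mu r_2(x-y).
$$
Thus $q_\mu(x)=\inf_y\{q(y)+\mu r_2(x-y)\}$ satisfies $q/(1+\varepsilon)\le q_\mu\le q$. Both $q_\mu$ and $\mu r_2-q_\mu$ are convex.

Let $\tilde q$ be the convolution of $q_\mu+\varepsilon r$ with a narrow symmetric mollifier. Then
$$
\varepsilon\nabla^2r\preceq\nabla^2\tilde q\preceq(\mu+\varepsilon)\nabla^2r,\qquad(\mu+\varepsilon)/\varepsilon\le5\kappa^2/\varepsilon^2 .
$$
Mollification does not decrease this convex function. It increases it by at most $\eta$ if the mollifier is narrow enough. ∎

Apply part (a) to the smoothed costs $\tilde q,\tilde g$. This gives
$$
J^{\rm aff}\big(\lambda/(8j)\big)\le(1+\varepsilon)^2J^*(\lambda)+(1+\varepsilon)(T+1)\eta .
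$$
Let $\eta\to0$. ∎

## Appendix E. Proofs of the corollaries

**Corollary 1.** Let $Z=(X,U)$ be a state–control pair at level $\lambda$, and let $s\ge1$. Then $\sqrt s\,Z-(\sqrt s-1)\mathsf EZ$ is a state–control pair at level $s\lambda$ with the same initial state. The square root of the cost is a seminorm of $Z$, and it does not increase when $Z$ is replaced by $\mathsf EZ$. Hence $J^*(s\lambda)\le4sJ^*(\lambda)$.

Theorem 1(b), with $\kappa=d$ and $\varepsilon=1$, now gives
$$
J^{\rm aff}(\lambda)\le4J^*(8j\lambda)\le128\,j\,J^*(\lambda).\qquad∎
$$

**Corollary 2.** Both optimal costs are nondecreasing in the noise covariance. Under a fixed affine law, extra independent noise adds an independent centered term to $(X,U)$, so Jensen's inequality applies. For a general control, conditioning on the original noise removes the extra noise without increasing the cost.

The best affine cost at $\sigma\sigma^\top/(8j\Lambda)$ is thus at most $J^{\rm aff}(\lambda/(8j))$. By Theorem 1(a), this is at most $J^*(\lambda)$, which is at most the optimal cost at $\sigma\sigma^\top$. ∎

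**Corollary 3.** Put $\sigma=\sqrt{\lambda/(8j)}\,B$ and $c(x,u)=q(x)+\frac12|u|^2$. Apply Theorem 1(a) with $g=|x|^2$. For each $T$, it gives an affine law with total cost at most $\gamma T+o(T)$. In particular, $\mathsf E|X_T|^2=O(T)$.

Write $Z_t=(X_t,U_t)=\mathsf EZ_t+\int_0^t\Psi(t,s)\,dW_s$, and define
$$
\bar z=\frac1T\int_0^T\mathsf EZ_t\,dt,\qquad\bar\Psi(\tau)=\frac{\mathbf 1_{\tau\le T}}T\int_0^{T-\tau}\Psi(s+\tau,s)\,ds .
$$
The Gaussian vector $\bar Z=\bar z+\int_0^\infty\bar\Psi\,dW$ is the average over $t$ of the vectors $\mathsf EZ_t+\int_0^t\Psi(t,t-\tau)\,dW_\tau$. Each of these has the law of $Z_t$. By convexity, $\mathsf Ec(\bar Z)\le\gamma+o(1)$.

Let the superscript $X$ denote the state component. Then $[A\ B]\bar z=(\mathsf EX_T-x_0)/T\to0$, and
$$
\bar\Psi^X(0)=\sigma,\qquad\frac d{d\tau}\bar\Psi^X=[A\ B]\bar\Psi-\frac{\mathbf 1_{\tau\le T}}T\Psi^X(T,T-\tau).
$$
The last term has squared $L^2$ norm at most $\mathsf E|X_T|^2/T^2\to0$. Cancel it by adding its response under a fixed stabilizing gain. Since $[A\ B]$ is onto, also adjust $\bar z$ so that $[A\ B]\bar z=0$. These corrections change $\bar Z$ by $o(1)$ in $L^2$. They change $\mathsf Ec(\bar Z)$ by $o(1)$, because $c$ is nonnegative with Lipschitz gradient.

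Write the corrected vector as $\bar Z=(\bar X,\bar U)$. Let $\Sigma=\operatorname{Cov}\bar X$ and $\mathsf E[\bar U\mid\bar X]=K\bar X+k$. Integrating the derivative of $\bar\Psi^X(\bar\Psi^X)^\top$ over $[0,\infty)$ gives
$$
(A+BK)\Sigma+\Sigma(A+BK)^\top+\sigma\sigma^\top=0 .
$$
Since $(A+BK,\sigma)$ is controllable, $A+BK$ is Hurwitz. The stationary state under $U=KX+k$ has the law of $\bar X$. By Jensen's inequality, its average cost is at most $\mathsf Ec(\bar Z)\le\gamma+o(1)$. ∎

## References

[1] A. A. Joshi, A. Taghvaei, P. G. Mehta, S. P. Meyn, Controlled interacting particle algorithms for simulation-based reinforcement learning, *Systems & Control Letters* 170 (2022) 105392.

[2] A. A. Joshi, A. Taghvaei, P. G. Mehta, S. P. Meyn, Dual ensemble Kalman filter for stochastic optimal control, arXiv:2404.06696.

[3] A. A. Joshi, H.-S. Chang, A. Taghvaei, P. G. Mehta, S. P. Meyn, Interacting particle systems for fast linear quadratic RL, arXiv:2406.11057.

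[4] H. J. Kappen, Linear theory for control of nonlinear stochastic systems, *Phys. Rev. Lett.* 95 (2005) 200201.

[5] M. Boué, P. Dupuis, A variational representation for certain functionals of Brownian motion, *Ann. Probab.* 26 (1998).

[6] A. S. Üstünel, Variational calculation of Laplace transforms via entropy on Wiener space and applications, *J. Funct. Anal.* 267 (2014).

[7] E. Calvello, P. Monmarché, A. M. Stuart, U. Vaes, Accuracy of the ensemble Kalman filter in the near-linear setting, arXiv:2409.09800.

[8] W. M. Wonham, W. F. Cashman, A computational approach to optimal control of stochastic saturating systems, *Int. J. Control* 10 (1969).

[9] J. Skaf, S. Boyd, Design of affine controllers via convex optimization, *IEEE Trans. Automat. Control* 55 (2010).

[10] D. Kuhn, W. Wiesemann, A. Georghiou, Primal and dual linear decision rules in stochastic and robust optimization, *Math. Program.* 130 (2011).

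[11] D. Bertsimas, V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization, *Math. Program.* 134 (2012).

[12] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989, Ch. 2.

[13] G. Hargé, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, *Probab. Theory Related Fields* 130 (2004).

[14] R. Eldan, J. Lehec, Bounding the norm of a log-concave vector via thin-shell estimates, in: *Geometric Aspects of Functional Analysis*, Springer, 2014.

[15] P. Bizeul, B. Klartag, Distances between non-symmetric convex bodies: optimal bounds up to polylog factors, preprint, 2025.

[16] S. G. Bobkov, On Milman's ellipsoids and M-position of convex bodies, *Contemp. Math.* 545 (2011).

[17] L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, *Comm. Math. Phys.* 214 (2000).

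[18] A. Nayak, Optimal lower bounds for quantum automata and random access codes, *FOCS*, 1999.

[19] E. Carlen, Trace inequalities and quantum entropy: an introductory course, *Contemp. Math.* 529 (2010).

[20] C. Archambeau, D. Cornford, M. Opper, J. Shawe-Taylor, Gaussian process approximations of stochastic differential equations, *JMLR Workshop Conf. Proc.* 1 (2007).

[21] F. J. Pinski, G. Simpson, A. M. Stuart, H. Weber, Kullback–Leibler approximation for probability measures on infinite dimensional spaces, *SIAM J. Math. Anal.* 47 (2015).

[22] A. Katsevich, P. Rigollet, On the approximation accuracy of Gaussian variational inference, *Ann. Statist.* 52 (2024).

[23] M. E. Khan, W. Lin, Conjugate-computation variational inference, *AISTATS*, 2017.

[24] M. Lambert, S. Chewi, F. Bach, S. Bonnabel, P. Rigollet, Variational inference via Wasserstein gradient flows, *NeurIPS*, 2022.

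[25] A. Taghvaei, P. G. Mehta, An optimal transport formulation of the ensemble Kalman filter, arXiv:1910.02338.
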